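# A Short Proof of Finite Termination for Non-negative FastICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Oja proposed a FastICA algorithm for $n$ independent, non-negative, well-grounded sources, and argued that with exact expectations it separates them in at most $n(n-1)/2$ updates. A shorter proof is given here. In source coordinates the update is $q_i\leftarrow(\mu-r_i)q_i$, and the control parameter $\mu$ is one of the numbers $r_i$, so each update removes a source. The formula also shows that the update can vanish, in which case the original algorithm is undefined. We prove the bound for every run in which this does not occur, and for all runs once a one-line rule for that case is added.

## 1 The Non-negative Separation Problem

Consider observations $\mathbf x=\mathbf{As}$, where $\mathbf A$ is an unknown matrix of full column rank. Throughout, the sources $s_1,\dots,s_n$ are independent and have unit variance. They are also *non-negative*, $\Pr(s_i<0)=0$, and *well-grounded*, $\Pr(s_i<\delta)>0$ for every $\delta>0$. This form of independent component analysis (ICA) goes back to Plumbley [6], who showed that positivity identifies the sources.

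**Theorem 1 (Plumbley).** An orthogonal matrix $\mathbf Q$ satisfies $\mathbf{Qs}\ge0$ almost surely if and only if it is a permutation matrix.

Whiten the observations without subtracting their mean, obtaining $\mathbf z=\mathbf{Vx}\in\mathbb R^n$. Both $\mathbf z$ and $\mathbf s$ have identity covariance, so $\mathbf z=\mathbf{Us}$ with $\mathbf U=\mathbf{VA}$ orthogonal. It remains to find an orthogonal $\mathbf W$ for which $\mathbf{WU}$ is a permutation matrix.

Plumbley [7] searched for $\mathbf W$ by rotations and along geodesics, and Oja and Plumbley [5] analyzed a gradient flow. Yuan and Oja [10] gave a fixed-point algorithm, and their main result is that it needs at most $n(n-1)/2$ updates. Theirs is the only earlier argument for this bound that we know of.

In this paper the bound is derived from a closed formula for the update. From [10] we keep the passage to source coordinates, the observation that independence preserves zero entries, and the idea of counting those entries. The formula replaces their central argument, which produces a new zero entry. It also reveals a missing case: the update may be zero, so the claim needs a small correction to hold for every starting point. No outside result is used in the proofs, and Theorem 1 is reproved along the way.

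## 2 The Classical FastICA Update

For centered, whitened data and a nonlinearity $g$, FastICA [2] treats a row $\mathbf w^T$ of $\mathbf W$ by alternating normalization with

$$\mathbf w\leftarrow E\{\mathbf z\,g(\mathbf w^T\mathbf z)\}-E\{g'(\mathbf w^T\mathbf z)\}\,\mathbf w. \tag{1}$$

Hyvärinen and Oja [3] analyzed the cubic case by writing the iteration one source coordinate at a time. The second term of (1) can be regarded as a scalar shift, as in the power method; see Shen, Kleinsteuber and Hüper [8]. In numerical linear algebra, a shift equal to an eigenvalue is called *exact*, and it deletes the corresponding component of the iterate [9]. Our proof amounts to showing that the shift chosen in [10] is exact in this sense.

## 3 The Algorithm of Yuan and Oja

As in the analysis of [10], expectations are exact; sampling error is not considered. The algorithm also takes maxima and minima over data vectors. We let these range over the convex cone $C$ generated by the support of $\mathbf z$. This makes explicit a convention in the proof in [10], where source vectors are treated as ranging over the non-negative orthant. If the support of each source contains an interval $[0,\delta]$, then $C$ has no directions other than those of the support.

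Suppose that $\mathbf w^T\mathbf u$ takes both signs for $\mathbf u\in C$. Let $\mathbf u_0$ be the unit vector in $C$ that maximizes it, and put

$$\mathbf d=E\{(\mathbf z-E\{\mathbf z\})\,\mathbf w^T\mathbf z\mid \mathbf w^T\mathbf z<0\}, \tag{2}$$

$$\mu=\min\left\{\frac{\mathbf d^T\mathbf u}{\mathbf w^T\mathbf u}\;:\;\mathbf u\in C,\ \ \mathbf u_0^T\mathbf u=0,\ \ \mathbf w^T\mathbf u\ne0\right\}. \tag{3}$$

The proof will show that these quantities exist. Yuan and Oja take $g(y)=-\min(0,y)$ in (1), center the factor $\mathbf z$ in front of $g$, and multiply the second term by $\mu$. After the positive factor $\Pr(\mathbf w^T\mathbf z<0)$ is dropped, their rule [10, eqs. (5), (6)] reads

$$\mathbf w\leftarrow\mu\mathbf w-\mathbf d. \tag{4}$$

Table 1 gives the whole procedure. The acceptance test in step 3 is the one in [10, Sect. 4.1, case B]. The bracketed instruction is our addition, and it acts only where the original algorithm would divide by zero.

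**Table 1.** Non-negative FastICA. The steps are carried out for $p=1,\dots,n$.

> 1. Take any vector outside the span of $\mathbf w_1,\dots,\mathbf w_{p-1}$. Orthogonalize it against them and normalize, obtaining $\mathbf w$.
> 2. If $\mathbf w^T\mathbf u\le0$ for all $\mathbf u\in C$, replace $\mathbf w$ by $-\mathbf w$.
> 3. If $\mathbf w^T\mathbf u\ge0$ for all $\mathbf u\in C$, replace $\mathbf w$ by any unit vector orthogonal to both $\mathbf w$ and $\{\mathbf u\in C:\mathbf w^T\mathbf u=0\}$. If this replacement is called for but no such vector exists, accept $\mathbf w_p=\mathbf w$ and move to the next $p$.
> 4. Apply (4). [If the result is zero, use $\mathbf u_0$ instead.] Normalize and return to step 2.

An *update* is one execution of step 4.

**Theorem 2.** Under the assumptions of Section 1, with exact expectations and any choices in steps 1 and 3, the algorithm of Table 1 accepts $\mathbf w_p$ after at most $n-p$ updates. The matrix $\mathbf W$ with rows $\mathbf w_p^T$ is thus found in at most $n(n-1)/2$ updates, and $\mathbf{Wz}$ is a permutation of $\mathbf s$.

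In particular, these conclusions hold for every run of the original algorithm in which its iterates are defined.

## 4 Analysis of the Iteration

We pass to source coordinates by the orthogonal change of variables

$$\mathbf q=\mathbf U^T\mathbf w,\qquad \mathbf t=\mathbf U^T\mathbf u,\qquad \mathbf v=\mathbf U^T\mathbf d .$$

It preserves all inner products, and $\mathbf w^T\mathbf z=\mathbf q^T\mathbf s$.

The support of $s_i$ lies in $[0,\infty)$. It contains $0$ by well-groundedness, and some $a_i>0$ because the variance is one. By independence the support of $\mathbf s$ is the product of these supports, so it contains $a_i\mathbf e_i$ for each standard basis vector $\mathbf e_i$. Hence

$$\mathbf U^TC=\{\mathbf t:\mathbf t\ge0\}. \tag{5}$$

A closed half-space has probability one exactly when it contains the support. Therefore $\mathbf q^T\mathbf s\ge0$ almost surely if and only if $\mathbf q\ge0$.

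Theorem 1 follows at once. If $\mathbf{Qs}\ge0$ almost surely, the rows of $\mathbf Q$ are non-negative. Being orthogonal, they have their non-zero entries in disjoint positions. There are $n$ unit rows and $n$ positions, so the rows are the vectors $\mathbf e_i^T$ in some order. The converse is clear. (Both ingredients are familiar: see [1] and [11, Lemma 2] for the cone, and [4, Sect. 3] for the disjointness.)

### 4.1 The Proof of Finite Termination

Write $N(\mathbf q)=\{i:q_i\ne0\}$.

*A. Steps 2 and 3 never enlarge $N(\mathbf q)$, and they either accept a basis vector or pass on a vector with entries of both signs.* By (5), step 2 leaves $\mathbf q$ with a positive entry, and step 3 acts exactly when $\mathbf q\ge0$. The points of the orthant orthogonal to such a $\mathbf q$ are those vanishing on $N(\mathbf q)$. The allowed replacements are therefore the unit vectors $\mathbf q'\perp\mathbf q$ with $N(\mathbf q')\subseteq N(\mathbf q)$. Each has entries of both signs, and there is none exactly when $\mathbf q$ is some $\mathbf e_i$.

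*B. Step 4 replaces $N(\mathbf q)$ by a non-empty proper subset.* Here $\mathbf q$ has both signs, so $\Pr(\mathbf q^T\mathbf s<0)>0$ and

$$v_i=E\{(s_i-E\{s_i\})\,\mathbf q^T\mathbf s\mid\mathbf q^T\mathbf s<0\}$$

is defined. If $q_i=0$, then $s_i$ is independent of $\mathbf q^T\mathbf s$, and $v_i=0$. We may therefore write $v_i=r_iq_i$ for all $i$.

Let $\mathbf q^+$ be the positive part of $\mathbf q$. A unit vector $\mathbf t\ge0$ satisfies $\mathbf q^T\mathbf t\le(\mathbf q^+)^T\mathbf t\le\|\mathbf q^+\|$, with equality throughout exactly at $\mathbf t_0=\mathbf q^+/\|\mathbf q^+\|$. So the condition $\mathbf u_0^T\mathbf u=0$ says that $t_i=0$ wherever $q_i>0$, and the quotient in (3) is

$$\frac{\mathbf v^T\mathbf t}{\mathbf q^T\mathbf t}=\frac{\sum_{i:\,q_i<0}r_i\,|q_i|t_i}{\sum_{i:\,q_i<0}|q_i|t_i}.$$

This is a weighted average of the $r_i$ with $q_i<0$, and it equals $r_i$ at $\mathbf t=\mathbf e_i$. Its minimum is the least of these numbers. Thus (4) is

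$$\boxed{\;q_i\leftarrow(\mu-r_i)\,q_i,\qquad \mu=\min_{k:\,q_k<0}r_k.\;} \tag{6}$$

Zero entries stay zero, and the entry at a minimizing index $k$ becomes zero. If all entries become zero, step 4 uses $\mathbf t_0$, which keeps just the positive entries of $\mathbf q$. This proves B.

Now suppose that the vectors accepted so far are $p-1$ distinct basis vectors. After step 1, $N(\mathbf q)$ avoids their indices and has at most $n-p+1$ elements. By A and B, a new basis vector is accepted within $n-p$ updates. By induction $\mathbf{WU}$ is a permutation matrix, and the number of updates is at most $\sum_{p=1}^n(n-p)=n(n-1)/2$. This proves Theorem 2. ∎

### 4.2 Comparison with the Original Proof

In [10] the parameter $\mu$ is never evaluated, and the new zero entry is found in four stages. Minimality of $\mu$ is turned into an inequality on a face of the orthant. That inequality is tested on the coordinate axes to determine the signs of the new entries. A point attaining the minimum is then taken, its existence being assumed. Finally, a zero is located in a vanishing sum of non-negative terms.

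Here a single weighted average replaces all four stages. The signs of the new entries are not needed, and the minimum is visibly attained. Formula (6) also identifies the entries that are removed: they are those with $r_i=\mu$.

## 5 An Example

By (6), the update vanishes precisely when $r_i$ is constant on $N(\mathbf q)$. This can happen for very ordinary sources.

Let $n=2$, and let $s_1,s_2$ be independent and uniform on $[0,c]$ with $c=\sqrt{12}$. Take $\mathbf q=(1,-1)^T/\sqrt2$, which arises from the initial vector $\mathbf w=\mathbf e_1$ when $\mathbf U$ is the rotation through $45^\circ$. Steps 2 and 3 leave it unchanged.

Put $y=\mathbf q^T\mathbf s$. The reflection $(s_1,s_2)\mapsto(c-s_2,\,c-s_1)$ preserves both the distribution of $\mathbf s$ and the value of $y$, and it turns $s_1-c/2$ into $-(s_2-c/2)$. Hence $v_1=-v_2$, so $\mathbf v=r\mathbf q$ for some $r$. The quotient in (3) is then identically $r$, whatever set it is minimized over, and

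$$\mu\mathbf q-\mathbf v=\mathbf 0 .$$

The original algorithm cannot normalize this vector, so some additional rule is necessary for a theorem covering all starting points. With the rule of Table 1 the next iterate is $\mathbf t_0=\mathbf e_1$, and the separation is complete after one update.
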